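\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}

\title{Dimension-free normal approximation for averaged Wilcoxon rank sums over interpoint distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\pagestyle{plain}

\begin{abstract}
The averaged Wilcoxon statistic of Betken, Marjanovic and Proksch compares distances within a sample to distances between two samples. It is known to be asymptotically normal for fixed distributions, proportional sample sizes $n,m$ and a non-degenerate linear part. We prove that, under the null hypothesis and for the Euclidean metric, its Kolmogorov and Wasserstein distances to the normal law are at most $C/\sqrt{\min(n,m)}$, with one absolute constant $C$ for all log-concave distributions in all dimensions. Nothing is assumed about degeneracy, the covariance matrix, or the relation between the dimension and the sample sizes. The rate is optimal, and the statement becomes false without log-concavity, for the maximum norm, and under alternatives. The proof combines a bound for arbitrary metrics and alternatives, which contains the earlier theorem, with a two-sided estimate of the linear part by the thin-shell variance. As an application we obtain a test with normal critical values whose level converges to the nominal one uniformly in the dimension.
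\end{abstract}
\maketitle

\section{Introduction}

Interpoint distances turn a multivariate two-sample problem into a univariate one, and under mild conditions their distributions determine whether the two populations agree \cite{Maa}. Betken, Marjanovic and Proksch \cite{BMP} proposed to compare these distributions by an averaged Wilcoxon rank sum. Their main result \cite[Theorem 4]{BMP} states that the standardized statistic is within Wasserstein distance $O(n^{-1/2})$ of the normal law. It requires fixed distributions, proportional sample sizes, the absence of ties and a non-degenerate first projection. The test is intended for data whose dimension $D$ is much larger than the sample size. However, the implied constant depends on the distributions, and so the theorem gives no information in that setting.

The general theory of $U$-statistics does not close this gap by itself. If $\sigma^2$ is the variance of the first projection, the Berry--Esseen bounds of Chen and Shao \cite{ChenShao} and of Zhang \cite{Zhang} are here at best of order $1/(\sigma\sqrt n)$. For the uniform distribution on a ball, we will see that this is of order $\sqrt{D/n}$. Bounds which allow the quadratic part to dominate are due to D\"obler and Peccati \cite{DP}, D\"obler \cite{Dobler} and Huang et al.\ \cite{Huang}. They involve contractions or moments of the kernel, which remain to be estimated, and the limit need not be normal. High-dimensional limit theorems for energy and kernel statistics are given in \cite{GaoShao,ZhuShao} under moment or dependence conditions. Kim and Ramdas \cite{KimRamdas} obtain normal limits irrespective of the dimension by splitting the sample, which changes the statistic.

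In this paper we show that, for log-concave data and the Euclidean metric, the unmodified statistic $W_{n,m}$ satisfies
\[
\sup_{z\in\R}|\Prob(W_{n,m}\le z)-\Phi(z)|+\mathcal W_1(\mathcal L(W_{n,m}),\mathcal N(0,1))\le \frac{C}{\sqrt{\min(n,m)}}
\]
under the null hypothesis, where $C$ is an absolute constant (Theorem \ref{thm:main}). The reason is an inequality between the first two Hoeffding projections (Theorem \ref{thm:kernel}): the operator norm of the second is at most a constant times the standard deviation of the first. The quadratic part can therefore matter only when it is itself close to normal. This inequality is the main new ingredient. We combine it with a bound for arbitrary metrics and alternatives (Theorem \ref{thm:general}), proved by the exchangeable pair method of \cite{ShaoZhang,Zhang,Dobler}. We also determine, up to absolute constants, how the variance parameter $P_1-\frac12$ of \cite{BMP} depends on a log-concave distribution. Its dependence on distribution and dimension was raised as a problem in \cite[Section 6]{BMP}.

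Section \ref{sec:prelim} introduces the statistic and its decomposition. The results are stated in Section \ref{sec:results}, and Section \ref{sec:examples} shows that they are sharp. Open questions are collected in Section \ref{sec:outlook}, and the proofs are given in Section \ref{sec:appendix}.

\medskip
\noindent\textit{Notation.} We write $N=\min(n,m)$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|\cdot\|_p$ is the $L^p$ norm. For a function of two variables, $\|\cdot\|_{\op}$ is the norm of the associated integral operator between the $L^2$ spaces of their distributions. The standard normal distribution function is $\Phi$, and $X'$ is an independent copy of $X$.

\section{Mathematical Preliminaries}\label{sec:prelim}

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_m\sim\nu$ be independent, with $n\ge3$ and $m\ge1$. Let $d$ be a measurable symmetric distance function. The null hypothesis is $\mathcal H_0:\mu=\nu$.

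\subsection{The test statistic}
Up to a normalizing factor, the statistic $T^{(n,m)}$ of \cite{BMP} is
\[
U=\frac1{n(n-1)(n-2)m}\sum_{i_1,i_2,i_3\text{ distinct}}\ \sum_{j=1}^m\I_{\{d(X_{i_1},X_{i_2})\le d(X_{i_3},Y_j)\}}.
\]
Put $v^2=\Var U$ and, if $v>0$, $W_{n,m}=(U-\E U)/v$. We measure the error of the normal approximation by
\[
\rho_{n,m}=\sup_{z}|\Prob(W_{n,m}\le z)-\Phi(z)|+\mathcal W_1(\mathcal L(W_{n,m}),\mathcal N(0,1)),
\]
where $\mathcal W_1$ is the Wasserstein distance. The Hoeffding decomposition of $U$ reads
\begin{equation}\label{eq:hoeffding}
\begin{split}
U-\E U={}&\frac1n\sum_ig_X(X_i)+\frac1m\sum_jg_Y(Y_j)\\
&+\binom n2^{-1}\sum_{i<j}k_{XX}(X_i,X_j)+\frac1{nm}\sum_{i,j}k_{XY}(X_i,Y_j)+R.
\end{split}
\end{equation}
All kernels are bounded by an absolute constant and are canonical, that is, they integrate to zero in each argument. The remainder $R$ collects the components of orders three and four. Each of these involves at most one $Y_j$, so $\E R^2\le C/(n^2N)$.

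\medskip
\noindent\textit{The decomposition under the null hypothesis.} Assume that $\mu=\nu$ and that the distribution function $F$ of $d(X,X')$ is continuous, so that there are no ties. Define $g$, $k$ and $h$ by
\begin{align*}
g(x)&=\E F(d(x,X))-\tfrac12,\\
F(d(x,y))&=\tfrac12+g(x)+g(y)+k(x,y),\\
\Prob(d(x,X)\le d(y,X'))&=\tfrac12-g(x)+g(y)+h(x,y),
\end{align*}
and let $\sigma=\|g\|_2$. Conditioning on $X_1$ shows that the variance parameter of \cite{BMP} is
\[
P_1:=\Prob\big(\I_{\{d(X_1,X_2)\le d(X_3,X_4)\}}=\I_{\{d(X_1,X_5)\le d(X_6,X_7)\}}\big)=\tfrac12+2\sigma^2.
\]

\begin{lemma}\label{lem:var}
Under $\mathcal H_0$ and without ties, $g_X=-g$, $g_Y=g$, $k_{XX}=-k$ and $k_{XY}=k+2h$. Moreover $2\sigma^2+\|k\|_2^2=1/12$ and
\[
v^2=\sigma^2\Big(\frac1n+\frac1m\Big)+\|k\|_2^2\Big(\frac2{n(n-1)}+\frac1{nm}\Big)+\frac{4\|h\|_2^2}{nm}+\E R^2\ \asymp\ \frac1N\Big(\sigma^2+\frac1n\Big).
\]
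\end{lemma}

\begin{proof}
The first-order components of $\I_{\{d(x_1,x_2)\le d(x_3,x_4)\}}$ are $-g(x_1)$, $-g(x_2)$, $g(x_3)$ and $g(x_4)$. Those of second order are $-k(x_1,x_2)$, $k(x_3,x_4)$ and $h(x_i,x_j)$ for $i\le2<j$. Since $h$ is antisymmetric almost everywhere, it cancels within the first sample and is orthogonal to $k$. The variable $F(d(X,X'))$ is uniform on $[0,1]$, which gives the identity for $1/12$. The remaining claims follow by orthogonality.
\end{proof}

\subsection{Log-concave distributions}
We call $\mu$ log-concave if it has a density $e^{-V}$ on $\R^D$ with $V:\R^D\to(-\infty,\infty]$ convex. This covers all nonsingular Gaussian laws and the uniform laws on convex bodies. For $X\sim\mu$ we use the following facts.
\begin{enumerate}[label={(\bfseries L\arabic*):}]
\item (Pr\'ekopa \cite{Prekopa}.) Products and marginals of log-concave laws are log-concave, and $\mu((1-s)E+sE')\ge\mu(E)^{1-s}\mu(E')^s$ for Borel sets $E,E'$ and $0<s<1$. Hence a convex function of $X$ has a log-concave distribution function. We also recall that a log-concave density on $\R$ with variance $\tau^2$ is bounded by $1/\tau$.
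\item (Carbery and Wright \cite{CW}.) A nonzero polynomial $f$ of degree at most two satisfies $\|f\|_p\le C_p\|f\|_2$ and $\Prob(|f(X)|\le t\|f\|_2)\le C\sqrt t$, where $C_p$ depends only on $p$.
\item (Bobkov \cite{Bobkov}.) The best constant $\varpi$ in the Poincar\'e inequality $\Var f(X)\le\varpi\,\E|\nabla f(X)|^2$ satisfies $\varpi\le C(\Var|X|^2)^{1/2}$.
\end{enumerate}
Applying the Poincar\'e inequality also to $(f-\E f)^2$ gives $\|f-\E f\|_4\le C\sqrt\varpi\,\mathrm{Lip}(f)$.

\section{Main results}\label{sec:results}

We begin with the variance. In \cite[Theorem 3]{BMP} it is shown that $P_1<2/3$, and that $P_1>1/2$ under conditions on the support or on the probabilities of balls. Those conditions are unnecessary for square integrable densities.

\begin{proposition}\label{prop:P1}
In the absence of ties, $P_1\le7/12$. If $d$ is induced by a norm on $\R^D$ and $\mu$ has a square integrable density, then $P_1>1/2$.
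\end{proposition}

A result that is uniform in the dimension needs more than positivity. The relevant quantity is the normalized thin-shell variance
\[
\delta^2=\frac{\Var|X-\E X|^2}{\Var|X-X'|^2}.
\]

\begin{theorem}\label{thm:kernel}
Let $d$ be the Euclidean metric and let $\mu$ be log-concave on $\R^D$. Then
\begin{equation}\label{eq:kernel}
\sigma\ge c\,\delta\qquad\text{and}\qquad\|g\|_4+\|k\|_{\op}+\|h\|_2\le C\delta .
\end{equation}
In particular, $P_1-\frac12\asymp\delta^2\ge c/D$. Along any sequence of log-concave laws with $\delta\to0$, we have $(P_1-\frac12)/\delta^2\to1/(2\pi)$.
\end{theorem}

\begin{remark}
For the uniform law on a ball, $\delta^2=1/(D+6)$, so $P_1-\frac12$ is asymptotic to $1/(2\pi D)$. By Lemma \ref{lem:var}, the linear part of $U$ is then negligible when $D/n\to\infty$. Thus no argument that treats the quadratic part as an error term can be uniform in $D$.
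\end{remark}

The next bound holds under the null hypothesis and under alternatives, with or without ties.

\begin{theorem}\label{thm:general}
Let $\mu,\nu,d,n,m$ be arbitrary with $v>0$. Then
\begin{equation}\label{eq:general}
\rho_{n,m}\le\frac C{v^2}\Big(\frac{\|g_X\|_4^2}{n^{3/2}}+\frac{\|g_Y\|_4^2}{m^{3/2}}\Big)+C\,\frac{\|k_{XX}\|_{\op}+\|k_{XY}\|_{\op}+N^{-1/2}}{v\sqrt{nN}}.
\end{equation}
\end{theorem}

\begin{remark}
The non-degeneracy assumption of \cite[Theorem 4]{BMP} is $g_Y\ne0$. Since $v^2\ge\|g_Y\|_2^2/m$, the right-hand side of \eqref{eq:general} is then $O(n^{-1/2})$ for fixed laws and proportional sample sizes. So Theorem \ref{thm:general} contains that theorem, together with its analogue for the Kolmogorov distance.
\end{remark}

Our main result follows from the two preceding theorems.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $D\ge1$, $n\ge3$, $m\ge1$, every log-concave law $\mu=\nu$ on $\R^D$ and the Euclidean metric,
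\[
\rho_{n,m}\le\frac C{\sqrt{\min(n,m)}}.
\]
Moreover, $|v_0^2/v^2-1|\le C/n$, where
\begin{equation}\label{eq:v0}
v_0^2=\sigma^2\Big(\frac1n+\frac1m\Big)+\frac1{12n}\Big(\frac2n+\frac1m\Big).
\end{equation}
\end{theorem}

The first term of \eqref{eq:v0} corresponds to the variance approximation of \cite[Theorem 2]{BMP}. The second is distribution-free, and it dominates when $n\delta^2$ is small. To obtain a test, let $K(x_1,x_2,x_3,x_4)=\I_{\{d(x_1,x_2)\le d(x_3,x_4)\}}-\frac12$. For $n\ge7$, let $\hat\sigma^2$ be the average of
\[
K(X_{i_1},X_{i_2},X_{i_3},X_{i_4})\,K(X_{i_1},X_{i_5},X_{i_6},X_{i_7})
\]
over all distinct $i_1,\dots,i_7$. Define $\hat v^2$ by \eqref{eq:v0} with $\max(\hat\sigma^2,0)$ in place of $\sigma^2$.

\begin{corollary}\label{cor:test}
Let $0<\alpha<1$, and reject $\mathcal H_0$ if $|U-\frac12|>\hat v\,\Phi^{-1}(1-\alpha/2)$. In the setting of Theorem \ref{thm:main}, the rejection probability differs from $\alpha$ by at most $C(n^{-1/3}+m^{-1/2})$. Along any sequence of alternatives with $\sqrt N\,|\E U-\frac12|\to\infty$, the power tends to one.
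\end{corollary}

\section{Examples}\label{sec:examples}

The first example shows that the rate in Theorem \ref{thm:main} is optimal. The other three show that uniform convergence, at any rate, fails if one of the three hypotheses is dropped. Throughout, $n=m$ and $W=W_{n,n}$.

\begin{example}[The rate]
Let $\mu=\nu$ be uniform on $[0,1]$. Then $F(r)=2r-r^2$ and $g(x)=x^2-x+\frac16$. Since $g$ is orthogonal to $1$ and $x$,
\[
\gamma:=\E[g(X)k(X,X')g(X')]=2\iint|x-y|g(x)g(y)\,dx\,dy=-4\int_0^1\Big(\int_0^xg\Big)^2dx\ne0.
\]
Let $S_1=\sum f_i$ and $S_2=\sum_{i<j}f_{ij}$ be the linear and quadratic parts of $W$, indexed by the pooled sample. The law of $S_1$ is symmetric, $\E S_2^2=O(1/n)$ and $\|R/v\|_2=O(1/n)$. Hence $\E\sin W=\E[S_2\cos S_1]+O(1/n)$. Expand the cosine in $f_i+f_j$ and use that $f_{ij}$ is canonical. This gives
\[
\E\sin W=-e^{-1/2}\sum_{i<j}\E[f_if_jf_{ij}]+o(n^{-1/2})=\frac{2e^{-1/2}\gamma}{n^2v^3}+o(n^{-1/2}).
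\]
As $v^2\asymp1/n$, we get $\rho_{n,n}\ge cn^{-1/2}$ for large $n$.
\end{example}

In the next two examples we use a classical fact. If $\mu,\nu$ are fixed, $g_X=g_Y=0$ and the symmetrized kernel of $U$ is not constant, then $W$ converges in law to a nonzero element of a Wiener chaos of order at least two. Such a variable is not normal; see \cite[Chapter 4]{KB} and \cite[Chapters 6 and 11]{Janson}.

\begin{example}[Log-concavity]
For the uniform law on a circle, $g=0$ by symmetry and $k\ne0$, so the limit is not normal. There are no ties, so for fixed $n$ the law of $W$ is approximated by using the uniform law on a thin annulus. Hence $\rho_{n,n}\not\to0$ along a sequence of annuli in $\R^2$, although each of them has $P_1>1/2$.
\end{example}

\begin{example}[The null hypothesis]
Let $X$ be uniform on the unit disc in $\R^2$ and let $Y=0$. Then $g_Y=0$. Up to an additive constant,
\[
g_X(x)=F(|x|)+2\phi(x),\qquad\phi(x)=\frac1\pi\int_{|z|\le1}(1-|x-z|^2)_+\,dz.
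\]
Let $a(|x|)$ be the area of the intersection of the unit discs centered at $0$ and $x$. This intersection has centroid $x/2$, so $\nabla\phi(x)=-xa(|x|)/\pi$. Also $F'(r)=2ra(r)/\pi$. Therefore $g_X=0$. The symmetrized kernel equals $1$ on small triangles away from $0$, and it equals $0$ near equilateral triangles centered at $0$. So the limit is not normal. As before, $\rho_{n,n}\not\to0$ if $Y$ is uniform on a disc about $0$ that shrinks sufficiently fast. Both laws are then log-concave, and $\E U$ stays away from $0$ and $1$.
\end{example}

\begin{example}[The Euclidean metric]
Let $\mu=\nu$ have $D$ independent coordinates with density $e^{-|x|}/2$. Let $d$ be induced by the maximum norm, and let $D\to\infty$. For one coordinate $\zeta$ put $\pi_r(x)=\Prob(|x-\zeta|>r)$. Then $p_r:=\E\pi_r(\zeta)=(1+r/2)e^{-r}$ and $\E\pi_r(\zeta)^2\le2e^{-r}$. By independence of the coordinates,
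\[
\Var\Prob(d(X,X')\le r\mid X)\le D\,\E\pi_r(\zeta)^2\,(1-p_r)^{D-1}\le\frac{\E\pi_r(\zeta)^2}{p_r}\le\frac4{2+r}.
\]
Integrating against $F$ and using $F(\frac12\log D)\le e^{-\sqrt D}$ gives $\sigma^2\le C/\log D$. If $F(t)=0.95$, then $De^{-t}\asymp1/\log D$, and $\max_i|x_i|>t+3$ implies $g(x)\ge0.95^2-\frac12>\frac14$. Together with Chebyshev's inequality this shows that $\theta:=\mu(g>\frac14)\asymp1/\log D$.

Take $n=\lceil1/\theta\rceil$, so that $v\le C/n$. The number $J$ of indices $j$ with $g(Y_j)>\frac14$ is asymptotically Poisson with mean one. Since $\E W^2=1$, eventually $\Prob(W\ge-4\mid J=0)\ge3/4$. We have $U-\frac12=n^{-1}\sum_j\hat g(Y_j)$, where $\hat g(y)$ depends on the first sample and has mean $g(y)$ and variance at most $C/n$. The conditional law of $W$ given $J=r$ is obtained from that given $J=0$ by replacing $r$ of the $Y_j$ by draws from $\mu(\,\cdot\mid g>\frac14)$. As $\sigma\to0$, this increases $W$ by at least $cr$ with probability tending to one. Thus $\liminf\Prob(W\ge cr-4)\ge1/(2e\,r!)$ for each $r$. For large $r$ this exceeds the normal tail, so $\rho_{n,n}\not\to0$.
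\end{example}

\section{Outlook}\label{sec:outlook}

For log-concave Euclidean data, the null distribution of the averaged Wilcoxon statistic approaches the normal law at the classical rate, whatever the dimension. One step of the proof uses compactness, so we have no numerical value for the constant in Theorem \ref{thm:main}. A direct proof of $\sigma\ge c\delta$ would supply one. It would also be useful to know which other norms admit a uniform bound. Finally, we have not tried to optimize the term $n^{-1/3}$ in Corollary \ref{cor:test}, which comes from estimating the variance.

\section{Appendix}\label{sec:appendix}

\subsection{Proof of Proposition \ref{prop:P1}}
Lemma \ref{lem:var} gives $2\sigma^2\le1/12$, which is the upper bound. Now let $\mu$ have a square integrable density. Then $X-X'$ has a bounded continuous density, so $F$ is continuously differentiable on $[0,\infty)$. Suppose that $\sigma=0$. The function $g$ is continuous and tends to $1/2$ at infinity, so the support of $\mu$ is bounded. By dominated convergence,
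\[
\nabla g(x)=\E\big[F'(\|x-X'\|)\,(\nabla\|\cdot\|)(x-X')\big].
\]
This gradient vanishes Lebesgue almost everywhere on $\{g=0\}$, and hence $\mu$-almost everywhere. The gradient of a norm is odd and satisfies $\langle z,\nabla\|z\|\rangle=\|z\|$. Symmetrizing in $X,X'$ therefore gives
\[
0=\E\langle X,\nabla g(X)\rangle=\frac12\int_0^\infty rF'(r)^2\,dr>0,
\]
a contradiction.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:kernel}: the upper bounds}\label{sec:upper}
After a similarity transformation, $\E X=0$, $\Var|X-X'|^2=1$, and the covariance matrix $\Sigma$ is diagonal with entries $\lambda_1\ge\lambda_2\ge\cdots$. Put
\[
A(x)=|x|^2-\E|X|^2,\qquad L(x,y)=-2\langle x,y\rangle,\qquad Q(x,y)=A(x)+A(y)+L(x,y).
\]
Without arguments, $L$ and $Q$ are evaluated at $(X,X')$. By (L2) and (L3),
\begin{equation}\label{eq:norm}
\|A\|_2=\delta,\qquad\|A\|_p\le C_p\delta,\qquad2\delta^2+4\sum_i\lambda_i^2=1,\qquad\lambda_1\le\varpi\le C\delta .
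\end{equation}
In particular $1\le CD\delta^2$. Since $Q$ is an increasing function of the distance, we may use it in place of $d$. From now on $F$ is the distribution function of $Q$, and $F_x$ is that of $Q(x,X')$. Both are continuous and log-concave. By (L2),
\begin{equation}\label{eq:holder}
|F(q)-F(q')|\le C|q-q'|^{1/2}.
\end{equation}

For a function $\phi$ on $\R$, let $g_\phi(x)=\E\phi(Q(x,X'))-\E\phi(Q)$, and let $k_\phi$ be the second-order component of $\phi(Q)$. Both are linear in $\phi$, and $g=g_F$, $k=k_F$. The $L^p$ norms of the Hoeffding components of a kernel are at most a constant times its own $L^p$ norm.

\begin{lemma}\label{lem:lip}
If $\phi$ is $1$-Lipschitz, then $\|g_\phi\|_4+\|k_\phi\|_{\op}\le C\delta$. Moreover, for $w\in L^2(\mu)$,
\begin{equation}\label{eq:lip}
\big\|\E[\phi(L)w(X')\mid X]-\E[\phi(L)w(X')]\big\|_4\le C\delta\|w\|_2 .
\end{equation}
\end{lemma}

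\begin{proof}
By Cauchy--Schwarz, $x\mapsto\E[\phi(L(x,X'))w(X')]$ has Lipschitz constant at most $2\sqrt{\lambda_1}\|w\|_2$. Since $\sqrt{\varpi\lambda_1}\le C\delta$, this proves \eqref{eq:lip}. Taking $w=1$, and then $w$ centered, gives the first claim with $\phi(L)$ in place of $\phi(Q)$. Finally, $\|\phi(Q)-\phi(L)\|_4\le C\delta$.
\end{proof}

The function $F$ need not be Lipschitz. The following observation confines this difficulty to its far left tail.

\begin{lemma}\label{lem:cdf}
Let $G$ be a continuous log-concave distribution function that is uniformly within $\eta$ of a $2$-Lipschitz function. Then $G\vee8\eta$ is $8$-Lipschitz.
\end{lemma}

\begin{proof}
If $G(q)\ge8\eta$ and $t=G(q)/8$, then $G(q-t)\ge G(q)-2\eta-2t\ge G(q)/2$. Concavity of $\log G$ gives $G'(q)/G(q)\le(\log2)/t$, so $G'(q)\le8$.
\end{proof}

The kernels are bounded, so it suffices to prove the upper bounds for $\delta$ below an absolute constant. Call $x$ good if $\Var L(x,X')=4\langle x,\Sigma x\rangle\ge1/4$. The variable $4\langle X,\Sigma X\rangle$ has mean $1-2\delta^2$ and variance at most $64\varpi\sum\lambda_i^3\le C\delta^2$. Hence $X$ is good with probability at least $1-C\delta^2$.

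For good $x$, the variable $A(x)+L(x,X')$ has a density bounded by $2$. The ninth moment of $A$ gives $\Prob(|A(X')|>\delta^{9/10})\le C\delta^{9/10}$. So $F_x$ is within $C\delta^{9/10}$ of a $2$-Lipschitz function, and by averaging the same holds for $F$. By Lemma \ref{lem:cdf}, with $\eps=C\delta^{9/10}$ for a suitable $C$,
\[
F\vee\eps\ \text{ and }\ F_x\vee\eps\quad(x\text{ good})\quad\text{are $8$-Lipschitz.}
\]
Since $F(Q)$ is uniform,
\begin{equation}\label{eq:cut}
\|(F\vee\eps-F)(Q)\|_4\le\eps^{5/4}\le C\delta^{9/8}.
\end{equation}
Lemma \ref{lem:lip} now yields $\|g\|_4+\|k\|_{\op}\le C\delta$.

For $h$, note that $\Prob(d(x,X)\le d(y,X'))=\E F_x(Q(y,X'))$, so that $g_{F_x}(y)=g(y)+h(x,y)$. Splitting off $F_x\vee\eps$ for good $x$, we obtain
\begin{equation}\label{eq:h}
\|h\|_2^2\le\int\|g_{F_x}\|_2^2\,d\mu(x)\le C\delta^2+C\eps^2\int\Prob(F_x(Q)<\eps)\,d\mu(x).
\end{equation}
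Let $\eta=\delta^{1/3}$, choose $q_0$ with $F(q_0)=\eta$, and put $\chi=(\eta-F\vee\eps)_+$. Then $\chi$ is $8$-Lipschitz and $\E\chi(Q)=(\eta^2-\eps^2)/2$. If $F_x(q_0)<\eps$, then $\E\chi(Q(x,X'))\le\eta\eps$, and so $|g_\chi(x)|\ge\eta^2/4$. By Lemma \ref{lem:lip}, such $x$ have measure at most $C\delta^2/\eta^4=C\delta^{2/3}$. For all other $x$ we have $\Prob(F_x(Q)<\eps)\le\Prob(Q<q_0)=\eta$. The last term of \eqref{eq:h} is therefore at most $C\delta^{9/5+1/3}\le C\delta^2$. This proves the upper bounds in \eqref{eq:kernel}.

\subsection{Proof of Theorem \ref{thm:kernel}: small thin-shell variance}\label{sec:small}
We keep the normalization above and consider a sequence of log-concave laws with $\delta\to0$. We show that
\begin{equation}\label{eq:expansion}
\Big\|g-\frac A{2\sqrt\pi}\Big\|_2=o(\delta).
\end{equation}
This gives $2\sigma^2/\delta^2\to1/(2\pi)$, as claimed. We need a central limit theorem for $L$. Quantitative results of this kind are given in \cite{JLV,Liu}, and we include a short proof of the qualitative statement.

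\begin{lemma}\label{lem:clt}
If $\delta\to0$, then $L$ and $Q$ converge in law to $\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Define the tensor-valued Appell polynomials $\Pi_p$ by
\[
\frac{e^{\langle z,x\rangle}}{\E e^{\langle z,X\rangle}}=\sum_{p\ge0}\frac{\langle z^{\otimes p},\Pi_p(x)\rangle}{p!}
\]
for small $z$. Then $\Pi_1(x)=x$, $\E\Pi_p(X)=0$ for $p\ge1$, and $\partial_i\langle T,\Pi_p\rangle=p\langle T(i,\cdot),\Pi_{p-1}\rangle$ for symmetric tensors $T$. Also $\E[X^{i}\Pi_p(X)]=\kappa_{p+1}(i,\cdot)$, where $X^i$ is the $i$th coordinate and $\kappa_{p+1}$ is the cumulant tensor. If $T$ is supported on indices that are all at least $i$, then $p-1$ applications of the Poincar\'e inequality give
\[
\E\langle T,\Pi_p(X)\rangle^2\le(p!)^2\varpi^{p-1}\lambda_i|T|^2.
\]
By Cauchy--Schwarz and duality, $\sum_{j_1,\dots,j_p\ge i}\kappa_{p+1}(i,j_1,\dots,j_p)^2\le(p!)^2\varpi^{p-1}\lambda_i^2$. Summing over the smallest index gives $|\kappa_{p+1}|^2\le(p+1)(p!)^2\varpi^{p-1}\to0$ for $p\ge2$.

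Let $G\sim\mathcal N(0,\Sigma)$. Since $|\Sigma|\le1/2$, the moment--cumulant formula shows that $|\E G^{\otimes p}|$ is bounded and that $|\E X^{\otimes p}-\E G^{\otimes p}|\to0$. Now $\E\langle X,X'\rangle^p=|\E X^{\otimes p}|^2$, and likewise for $G$. The moments of $2\langle G,G'\rangle$ tend to the standard normal ones, because $\lambda_1\to0$ and $4\sum\lambda_i^2\to1$. This proves the claim for $L$. It follows for $Q$ since $\|Q-L\|_2\to0$.
\end{proof}

Thus the concave functions $\log F$ converge pointwise to the smooth function $\log\Phi$, and their one-sided derivatives converge locally uniformly. So $\phi=F\vee\eps-\Phi$ satisfies $|\phi'|\le9$, and $\phi'\to0$ locally uniformly. It follows that $(\phi(Q)-\phi(L))/(Q-L)$ is bounded and tends to zero in probability. H\"older's inequality then gives $\|\phi(Q)-\phi(L)\|_2=o(\delta)$. Furthermore,
\[
\Var\E[\phi(L)\mid X]\le4\varpi\lambda_1\,\E\phi'(L)^2=o(\delta^2).
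\]
Hence $\|g_\phi\|_2=o(\delta)$, and by \eqref{eq:cut} it suffices to prove \eqref{eq:expansion} for $g_\Phi$.

Put $u_r(x)=\E\Phi^{(r)}(L(x,X'))$. Taylor's formula gives, with an error of order $\delta^2$ in $L^2(\mu)$,
\[
\E\Phi(Q(x,X'))=u_0(x)+A(x)u_1(x)+\E[A(X')\Phi'(L(x,X'))]+O(\delta^2).
\]
By \eqref{eq:lip} with $w=A$, the third term has standard deviation $O(\delta^2)$. By \eqref{eq:lip} with $w=1$ and Lemma \ref{lem:clt},
\[
\|u_r-\E u_r\|_4\le C\delta\quad(r=1,2),\qquad\E u_1\to\int(\Phi')^2=\frac1{2\sqrt\pi},\qquad\E u_2\to\int\Phi''\Phi'=0 .
\]
So the second term is $A/(2\sqrt\pi)+o(\delta)$ in $L^2(\mu)$.

It remains to show that $\Var u_0=o(\delta^2)$. We apply the Poincar\'e inequality twice, in the spirit of the second-order concentration used in \cite{BCG}:
\begin{equation}\label{eq:second}
\Var u_0\le\varpi|\E\nabla u_0|^2+\varpi^2\,\E|\nabla^2u_0|^2 .
\end{equation}
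Here $|\E\nabla u_0|^2=4|\E[Xu_1(X)]|^2\le4\lambda_1\Var u_1\le C\delta^3$. The Hessian is
\[
\nabla^2u_0(x)=4u_2(x)\Sigma+4\Cov\big(X'\otimes X',\,\Phi''(L(x,X'))\big).
\]
For symmetric matrices $T$ we have $\Var\langle X,TX\rangle\le4\varpi\lambda_1|T|^2$. By duality, the covariance term has norm at most $C\delta$. As $\|u_2\|_2\to0$ and $|\Sigma|\le1/2$, we get $\E|\nabla^2u_0|^2\to0$. So \eqref{eq:second} is $o(\delta^2)$, and \eqref{eq:expansion} follows.

\subsection{Proof of Theorem \ref{thm:kernel}: the lower bound}
Suppose that $\sigma/\delta\to0$ along a sequence $\mu_j$ of log-concave laws, normalized as above. By \eqref{eq:expansion} we may assume that $\delta_j\ge\delta_0>0$, and we have $\sigma_j\to0$. We construct a degenerate limit and show that it cannot exist. In expressions indexed by $j$, the vector $X$ has law $\mu_j$. All vectors are padded with zeros and regarded as elements of $l^2$.

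\medskip
\noindent\textbf{Step 1: Freezing the coordinates of small variance.}
Pass to a subsequence along which $\lambda_{j,i}\to\lambda_i$ for each $i$ and $F_j\to F$ uniformly. The limit $F$ is a log-concave distribution function with mean zero and variance one, and it satisfies \eqref{eq:holder}. Choose $r_j\to\infty$ so slowly that $\sum_{i\le r_j}(\lambda_{j,i}-\lambda_i)^2\to0$. Write $x=x^\flat+x^\sharp$, where $x^\flat$ consists of the first $r_j$ coordinates, and put
\[
V_j(x)=\big(\sqrt{\lambda_{j,i}}\,x_i\big)_{i\le r_j}\in l^2 .
\]
As $r\to\infty$, the sums $\sum_{r<i\le r_j}\lambda_{j,i}^2$ tend to zero uniformly in $j$. So $(A_j(X),V_j(X))$ is tight in $\R\times l^2$. For $a\in\R$, $y=y^\flat$ and $w=w^\sharp$ let
\[
G_j(a,y,w)=\E F_j\big(a+A_j(X)-2\langle y+w,X\rangle\big).
\]
Then $G_j(A_j(x),x^\flat,x^\sharp)=\frac12+g_j(x)$. By \eqref{eq:holder},
\begin{equation}\label{eq:equi}
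|G_j(a,y,w)-G_j(a',y',w)|\le C\big(|a-a'|+|V_j(y)-V_j(y')|\big)^{1/2}.
\end{equation}

Next, $\sup_{a,y}\Var G_j(a,y,X^\sharp)\to0$. To see this, replace $F_j$ by its moving average over intervals of length $\eta$. This changes $G_j$ by at most $C\sqrt\eta$ and makes it Lipschitz in $w$ with constant $2\sqrt{\lambda_{j,r_j+1}}/\eta\le2r_j^{-1/4}/\eta$. Apply the Poincar\'e inequality, and let $j\to\infty$ and then $\eta\to0$.

By tightness and \eqref{eq:equi}, we may replace $(A_j(X),X^\flat)$, with arbitrarily small error, by a variable whose number of values does not depend on $j$. The variance bound therefore gives
\[
\E\big|G_j(A_j(X),X^\flat,X^\sharp)-G_j(A_j(X),X^\flat,X'^\sharp)\big|\to0 .
\]
Recall that $\sigma_j\to0$, and note that $\E\langle X'^\sharp,X\rangle^2\le1/4$. By Fubini's theorem and Markov's inequality, there are deterministic $w_j=w_j^\sharp$ with $\E\langle w_j,X\rangle^2\le1$ and
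\begin{equation}\label{eq:frozen}
G_j(A_j(X),X^\flat,w_j)\to\tfrac12\quad\text{in probability.}
\end{equation}
The function $B_j(x)=A_j(x)-2\langle w_j,x\rangle$ is convex, and $\|B_j\|_2\le3$.

\medskip
\noindent\textbf{Step 2: The limit.}
Along a further subsequence, $(A_j(X),B_j(X),V_j(X))$ converges in law to some $(A,B,V)$. By (L2), the joint moments of the coordinates converge. In particular, $\Var A\ge\delta_0^2$, and $V_i=0$ if $\lambda_i=0$. In the limit we retain only the indices with $\lambda_i>0$, and we put $\xi_i=V_i/\sqrt{\lambda_i}$. The $\xi_i$ are the limits of the coordinates of $X$. They are centered and uncorrelated with variances $\lambda_i$, and $\xi$ lies almost surely in the Hilbert space
\[
H=\Big\{u:\ \|u\|_H^2=\sum_i\lambda_iu_i^2<\infty\Big\}.
\]
For $p=(a,u)\in\R\times H$ define
\[
q_p=a+B-2\sum_iu_i\xi_i,\qquad\Gamma(p)=\E F(q_p).
\]
The map $p\mapsto q_p$ is continuous into $L^2$. So $\Gamma$ is continuous, and it is nondecreasing in $a$. The distribution function of $q_p$ is log-concave, by (L1), the convexity of $B_j$ and passage to weak limits.

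If $a_j\to a$ and $V_j(y_j)\to(\sqrt{\lambda_i}u_i)_i$ in $l^2$, then
\begin{equation}\label{eq:conv}
G_j(a_j,y_j,w_j)\to\Gamma(a,u).
\end{equation}
Indeed, \eqref{eq:equi} reduces this to finitely many retained coordinates, where it follows from convergence in law. By \eqref{eq:frozen}, \eqref{eq:conv} and the extended continuous mapping theorem, $\Gamma(A,\xi)=\frac12$ almost surely. Hence $\Gamma=\frac12$ on the support $\mathcal S\subset\R\times H$ of $(A,\xi)$.

\medskip
\noindent\textbf{Step 3: A convexity inequality.}
Fix $p=(a,u)$ and $p'=(a',u')$ in $\mathcal S$, and $0<s<1$. Let $E_j$ be the set of $x$ for which $(A_j(x),V_j(x))$ is at distance less than $\eta$ from $(a,(\sqrt{\lambda_i}u_i)_i)$. Define $E_j'$ from $p'$ in the same way. For fixed $\eta>0$ and large $j$, the measures of these sets are bounded away from zero. By (L1), so is the measure of $(1-s)E_j+sE_j'$. Use \eqref{eq:frozen} and let $\eta\to0$ slowly with $j$. We find $x_j\in E_j$ and $x_j'\in E_j'$ such that $z_j=(1-s)x_j+sx_j'$ satisfies $G_j(A_j(z_j),z_j^\flat,w_j)\to\frac12$. Now
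\[
A_j(z_j)=(1-s)A_j(x_j)+sA_j(x_j')-s(1-s)|x_j-x_j'|^2 .
\]
Monotonicity of $G_j$ in $a$ and \eqref{eq:conv} give, for every $r$,
\begin{equation}\label{eq:convex}
\E F\Big((1-s)q_p+sq_{p'}-s(1-s)\sum_{i\le r}(u_i-u_i')^2\Big)\ge\frac12 .
\end{equation}

For any $(a,u)\in\R\times H$ we have $\|q_{(a,u)}-a\|_2\le3+2\|u\|_H$. By Chebyshev's inequality, $\Gamma(a,u)\ge\frac12$ implies $a\ge-C(1+\|u\|_H)$, and $\Gamma(a,u)\le\frac12$ implies $a\le C(1+\|u\|_H)$. Apply the first implication to \eqref{eq:convex} with $s=\frac12$, and the second to $p$ and $p'$. Letting $r\to\infty$ gives
\[
|u-u'|^2\le C(1+\|u\|_H+\|u'\|_H)<\infty .
\]
Since $\|u\|_H\le\|u'\|_H+|u-u'|$, the quantity $|u-u'|$ is bounded on $\mathcal S$ for fixed $u'$. Also $|u'|\le\E|\xi-u'|<\infty$, because $\xi$ is centered. Therefore $\mathcal S$ is bounded in $\R\times l^2$. As $\lambda_i\to0$, it is compact in $\R\times H$. Moreover, \eqref{eq:convex} holds with $r=\infty$.

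\medskip
\noindent\textbf{Step 4: Moving an almost extreme point inwards.}
Let $J$ be the open interval $\{0<F<1\}$. A log-concave distribution function cannot be constant on an interval at a level in $(0,1)$. This has two consequences. First, $(\log F)'$ is positive and nonincreasing on $J$, so $F'$ is bounded away from zero on compact subsets of $J$. Second,
\begin{equation}\label{eq:mass}
\Prob(q_p\in J)>0\qquad\text{for all }p\in\mathcal S,
\end{equation}
since otherwise $\Gamma(p)=\frac12$ would force the distribution function of $q_p$ to equal $\frac12$ on $J$.

Suppose that $\lambda_1=0$. Then $H=\{0\}$, and $\mathcal S$ contains two numbers $a'<a$ because $\Var A>0$. By \eqref{eq:mass}, $\Gamma(a')<\Gamma(a)$, which is impossible.

So $\lambda_1>0$, and $\xi_1$ has a bounded density by (L1). The function $\psi(a,u)=a-|u|^2$ is bounded on $\mathcal S$. Given $s$, choose first $p'=(a',u')$ and then $p=(a,u)$ in $\mathcal S$ such that
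\[
\psi(p')\le\inf_{\mathcal S}\psi+s,\qquad|u-u'|^2\ge\sup_{(b,z)\in\mathcal S}|z-u'|^2-s .
\]
Then, almost surely,
\[
q_{p'}-q_p=\psi(p')-\psi(p)+|u'-\xi|^2-|u-\xi|^2\le2s+|u-u'|^2-(u_1-\xi_1)^2 .
\]
Insert this into \eqref{eq:convex} with $r=\infty$, and subtract $\Gamma(p)=\frac12$. With a constant $M$ that does not depend on $s$, we get
\begin{equation}\label{eq:contra}
\E\big[F\big(q_p-s(u_1-\xi_1)^2+Ms^2\big)-F(q_p)\big]\ge0 .
\end{equation}
The integrand can be positive only if $(u_1-\xi_1)^2<Ms$. This event has probability $O(\sqrt s)$, and on it the integrand is $O(s)$ by \eqref{eq:holder}. So the positive part contributes $O(s^{3/2})$.

By compactness, $p\to p^*=(a^*,u^*)\in\mathcal S$ along some sequence $s\to0$. By \eqref{eq:mass}, there are $\eta>0$ and an open interval $J_0$ with compact closure in $J$ such that
\[
\Prob(q_{p^*}\in J_0,\ |u_1^*-\xi_1|>\eta)>\eta.
\]
Since $q_p\to q_{p^*}$ in $L^2$ and $u_1\to u_1^*$, the same inequality holds for $p$ when $s$ is small. On that event the integrand in \eqref{eq:contra} is at most $-\eta's$, with $\eta'>0$ independent of $s$. The left-hand side of \eqref{eq:contra} is thus at most $-\eta\eta's+O(s^{3/2})$, which is negative for small $s$. This contradiction proves $\sigma\ge c\delta$ and completes the proof of Theorem \ref{thm:kernel}.\hfill$\Box$

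\subsection{Proof of Theorem \ref{thm:general}}
Let $Z=(Z_i)_{i\le n+m}$ be the pooled sample. Divide \eqref{eq:hoeffding} by $v$ and write the result as
\[
W=S+R_0,\qquad S=\sum_if_i(Z_i)+\sum_{i<j}f_{ij}(Z_i,Z_j).
\]
Set $f_{ji}(y,x)=f_{ij}(x,y)$, $f_{ii}=0$ and $b_{ij}=\sup|f_{ij}|$. Define
\[
\beta^2=\sum_i\E f_i^4+\sum_{i,j}\|f_{ij}\|_{\op}^2+\max_i\sum_jb_{ij}^2+\E R_0^2 .
\]
The last two terms are at most $C/(v^2nN^2)$. The first two can be read off from \eqref{eq:hoeffding}. It follows that $\beta$ is bounded by the right-hand side of \eqref{eq:general}, and it suffices to show that $\rho_{n,m}\le C\beta$. We repeatedly use that $\sum\E f_i^2+\sum_{i<j}\E f_{ij}^2\le1$.

\medskip
\noindent\textit{The exchangeable pair.} A superscript $(i)$ means that $Z_i$ is replaced by an independent copy $Z_i'$. Put
\[
a_i=f_i-f_i^{(i)},\quad a_{ij}=f_{ij}-f_{ij}^{(i)},\quad r_i=\sum_ja_{ij},\quad\Delta_i=a_i+r_i,\quad\eta_i=a_i+\tfrac12r_i .
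\]
Then $\Delta_i=S-S^{(i)}$ and $\sum_i\E[\eta_i\mid Z]=S$. Both $\eta_i$ and $\Delta_i$ change sign when $Z_i$ and $Z_i'$ are exchanged. Consequently,
\[
\E[S\phi(S)]=\tfrac12\sum_i\E\big[\eta_i\big(\phi(S)-\phi(S-\Delta_i)\big)\big].
\]
In particular, $\Theta=\frac12\sum\eta_i\Delta_i$ has mean $\E S^2=1-\E R_0^2$. For $1$-Lipschitz test functions, the solution $\phi$ of Stein's equation satisfies $|\phi'|\le1$ and $|\phi''|\le2$. Hence
\[
\mathcal W_1(\mathcal L(W),\mathcal N(0,1))\le\E|R_0|+\E|1-\Theta|+\tfrac12\sum_i\E|\eta_i|\Delta_i^2 .
\]

For the Kolmogorov distance we use \cite[Theorem 4.1]{Zhang}. It states the following. Let $(Z,\tilde Z)$ be exchangeable, let $W$ be a standardized function of $Z$, and let $\tilde W$ be the same function of $\tilde Z$. If $\eta$ is antisymmetric in $(Z,\tilde Z)$ and $\E[\eta\mid Z]=\lambda(W-R_0)$ with $\lambda>0$, then the Kolmogorov distance is at most
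\[
\E\Big|1-\frac1{2\lambda}\E[\eta(W-\tilde W)\mid W]\Big|+\frac1\lambda\E\Big|\E\big[|\eta|(W-\tilde W)\mid W\big]\Big|+\E|R_0| .
\]
We apply it with $\tilde Z=Z^{(I)}$, $\eta=\eta_I$ and $\lambda=1/(n+m)$, where $I$ is a uniform index. Replacing $W-W^{(i)}$ by $\Delta_i$ costs at most $C\|R_0\|_2$. This follows from Cauchy--Schwarz, since $\sum\E\eta_i^2\le C$ and $\sum\E(R_0-R_0^{(i)})^2\le8\E R_0^2$. Altogether, with $u_i=|\eta_i|\Delta_i$,
\begin{equation}\label{eq:stein}
\rho_{n,m}^2\le C\Big(\E R_0^2+\sum_i\E\Delta_i^4+\Var\Theta+\E\Big(\sum_iu_i\Big)^2\Big).
\end{equation}

\noindent\textit{Fourth moments.} Given $(Z_i,Z_i')$, the summands of $r_i$ are independent and centered. So $\E r_i^4\le3\E(\sum_ja_{ij}^2)^2\le12\beta^2\sum_j\E a_{ij}^2$. Therefore
\begin{equation}\label{eq:fourth}
\sum_i\E(a_i^4+r_i^4)\le C\beta^2 .
\end{equation}

\noindent\textit{The variance of $\Theta$.} We have
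\[
2\Theta=\sum_ia_i^2+\frac12\sum_{i,j}a_{ij}^2+\frac32\sum_{i,j}a_ia_{ij}+\frac12\sum_i\sum_{j\ne l}a_{ij}a_{il}.
\]
Regard the pairs $(Z_i,Z_i')$ as the independent variables, and let $\E_i$ integrate out the $i$th pair. The first sum has variance at most $C\beta^2$ by \eqref{eq:fourth}. By the Efron--Stein inequality, the second has variance at most $\sum_i\E(\sum_j(a_{ij}^2+a_{ji}^2))^2\le C\beta^2$.

In the last two sums, split each term into its image under $\E_i$ and the rest. The variables $(1-\E_i)(a_ia_{ij})$ and $(1-\E_i)(a_{ij}a_{il})$ are canonical, so they are orthogonal for different index sets. They contribute a variance of at most
\[
C\sum_{i,j}\E a_i^2a_{ij}^2+C\sum_{i,j,l}\E a_{ij}^2a_{il}^2\le C\beta^2.
\]
The variables $\E_ia_ia_{ij}=2\E_if_if_{ij}$ and $\E_ia_{ij}a_{il}=2\E_if_{ij}f_{il}$ are canonical in $Z_j$ and in $(Z_j,Z_l)$, respectively. They contribute at most
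\[
C\sum_j\Big(\sum_i\|f_{ij}\|_{\op}\|f_i\|_2\Big)^2+C\sum_{j,l}\Big(\sum_i\|f_{ij}\|_{\op}\|f_{il}\|_2\Big)^2\le C\sum_{i,j}\|f_{ij}\|_{\op}^2 .
\]
Hence $\Var\Theta\le C\beta^2$.

\medskip
\noindent\textit{The last term of \eqref{eq:stein}.} By antisymmetry, $\E_iu_i=0$. For $i\ne j$ this gives $\E u_iu_j=\E[(u_i-\E_ju_i)(u_j-\E_iu_j)]$, and so
\[
\E\Big(\sum_iu_i\Big)^2\le\sum_i\E u_i^2+\sum_{i\ne j}\E(u_i-\E_ju_i)^2 .
\]
The first sum is at most $C\beta^2$ by \eqref{eq:fourth}. Deleting $a_{ij}$ from $r_i$ makes $u_i$ independent of the $j$th pair, and changes it by at most $Cb_{ij}(|a_i|+|r_i|+|a_{ij}|)$. So the second sum is at most $C\sum_{i,j}b_{ij}^2\,\E(a_i^2+r_i^2+a_{ij}^2)\le C\beta^2$. Inserting these bounds into \eqref{eq:stein} proves the theorem.\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lem:var} and Theorem \ref{thm:kernel}, each of the four kernel norms in \eqref{eq:general} is at most $C\sigma$, and $v^2\ge c(\sigma^2+1/n)/N$. Hence
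\[
\rho_{n,m}\le\frac{C\sigma^2}{(\sigma^2+1/n)\sqrt N}+C\,\frac{\sigma+N^{-1/2}}{\sqrt{1+n\sigma^2}}\le\frac C{\sqrt N}.
\]
Since $\|k\|_2^2=\frac1{12}-2\sigma^2$ and $\|h\|_2\le C\sigma$, the variance formula in Lemma \ref{lem:var} gives
\[
|v^2-v_0^2|\le\frac{C\sigma^2}{nN}+\frac C{n^2N}\le\frac{Cv^2}n .
\]
\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:test}}
The estimator $\hat\sigma^2$ is a $U$-statistic with a bounded kernel and mean $\sigma^2$. Its variance is at most $C(\zeta_1/n+\zeta_2/n^2+1/n^3)$. Here $\zeta_r$ is the largest second moment of a conditional expectation of the kernel given $r$ of its seven arguments.

The conditional expectation of $K$ given its first argument is $-g$. Given the first argument and one other, it is $-g(x)-g(y)-k(x,y)$ or $-g(x)+g(y)+h(x,y)$. By Theorem \ref{thm:kernel}, both kernels have operator norm at most $C\sigma$. Conditioning the product of the two copies of $K$ on one argument yields either $g^2$ or one of these operators, transposed, applied to $-g$. So $\zeta_1\le C\sigma^4$. Conditioning on two arguments either leaves a factor $g$ or yields the composition of two such operators. So $\zeta_2\le C\sigma^2$.

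It follows that $\Var\hat\sigma^2\le C(\sigma^2+1/n)^2/n$. With Theorem \ref{thm:main}, this gives $\|\hat v^2/v^2-1\|_2\le Cn^{-1/2}$, and hence
\[
\Prob(|\hat v/v-1|>n^{-1/3})\le Cn^{-1/3}.
\]
Since $\sup_z|\Phi((1\pm n^{-1/3})z)-\Phi(z)|\le Cn^{-1/3}$, the claim on the level follows from Theorem \ref{thm:main}. Under any alternative, $\hat v^2\le C/N$ and $\Var U\le C/N$. Chebyshev's inequality gives the claim on the power.\hfill$\Box$

\end{document}
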